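# When does the spectral radius guarantee the echo state property under neuron-wise rescaling?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Echo state network, Spectral radius, Bifurcation, Diagonally Schur stable, Self-inhibition

## Abstract

A spectral radius below unity does not imply the *echo state property* (ESP) in general. It does so for weight matrices that are nonnegative up to sign changes of neurons, or diagonally similar to a symmetric matrix, however the individual neurons are rescaled. We ask whether these are the only strongly connected reservoirs with this guarantee. For tanh reservoirs with positive self-connections and without a rank-one cut, we prove that they are. Every other such reservoir has a rescaling with spectral radius below unity and a nonzero fixed point at zero input. For leaky integrator networks, with the guarantee required at every leaking rate, the same classification holds for nonnegative self-connections. A single self-inhibitory neuron changes the answer. In every dimension $N\ge3$ we construct an open set of further weight matrices for which the standard network has the guarantee. For almost all of them, neither diagonal Schur stability nor any other common quadratic Lyapunov function can establish it.

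## 1. Introduction

An echo state network (ESN) feeds an input signal into a fixed recurrent network, the reservoir, and learns only a readout (Jaeger, 2001). For this to work, the reservoir has to forget its initial state. This requirement is the *echo state property* (ESP), and the customary way to seek it is to make the spectral radius of the weight matrix smaller than unity.

Yildiz, Jaeger, and Kiebel (2012) showed that this rule can fail with two neurons. They also proved that diagonal Schur stability, which is equivalent to the condition of Buehner and Young (2006), is sufficient for the ESP. Hence the rule is correct for nonnegative, symmetrizable and triangular matrices. Other studies treat large random reservoirs (Zhang, Miller, & Wang, 2012), specific inputs (Manjunath & Jaeger, 2013), non-diagonal quadratic certificates (Revay, Wang, & Manchester, 2021) and symmetric networks in continuous time (Centorrino, Gokhale, Davydov, Russo, & Bullo, 2023). We know of no result that determines the matrices for which the rule is correct.

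The two parts of the paper by Yildiz et al. suggest how to pose this question. Their counterexample arises by changing $w_{12}$ and $w_{21}$ with the product held fixed, which amounts to rescaling one neuron. Their three safe classes, in contrast, are closed under all rescalings of individual neurons. *Is their list of safe classes complete?*

The answer depends on self-inhibition. After fixing the terminology in Section 2, we show in Section 3 that the absence of unwanted fixed points forces a rigid algebraic structure. In Section 4 we conclude that the list is complete, up to sign changes of neurons, for irreducible matrices without cuts. This needs a positive diagonal for standard ESNs, and a nonnegative diagonal when the rule is required at all leaking rates. In Section 5 we find a new open class of safe standard reservoirs with one negative self-connection. Section 6 discusses what remains open.

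The algebraic step has relatives in probability. Kogan and Marcus (2012) found an alternative between symmetric matrices and inverse M-matrices for kernels of three-dimensional permanental vectors. Eisenbaum (2017) extended it under a non-symmetrizability assumption on the $3\times3$ principal submatrices. Cuts, and the use of a resolvent with indeterminate diagonal, come from Hartfiel and Loewy (1984) and Loewy (1986).

## 2. Echo state networks and the spectral radius rule

For $N\ge2$ we consider
$$x_{k+1}=(1-\alpha)x_k+\alpha\tanh(Wx_k+W^{in}u_{k+1}),\qquad x_k\in[-1,1]^N, \tag{1}$$
with leaking rate $\alpha\in(0,1]$. The *standard* ESN has $\alpha=1$. The *effective spectral radius* is $\rho_\alpha(W)=\rho((1-\alpha)I+\alpha W)$.

We use the forward form of the ESP (Yildiz et al., 2012, Theorem 2.1).

**Definition 2.1.** The network has the *ESP* with respect to a compact input set $U$ if there are numbers $\delta_k\to0$ such that $\|x_k-y_k\|\le\delta_k$ for any two state sequences driven by the same input from $U$. It has the *ESP for all inputs* if this holds for every $W^{in}$ and every compact $U$, in any input dimension.

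Let $\mathcal L$ be the set of diagonal matrices with entries in $[0,1]$. By the mean value theorem, $z_k=x_k-y_k$ satisfies
$$z_{k+1}=\big((1-\alpha)I+\alpha L_kW\big)z_k,\qquad L_k\in\mathcal L. \tag{2}$$
Uniform decay of the solutions of (2) gives the ESP for all inputs. Such decay is unaffected by diagonal similarities.

**Definition 2.2.** A *rescaling* of $W$ is a matrix $D_1WD_2$ with $D_1,D_2$ positive diagonal. We say that $W$ *obeys the spectral radius rule* at rate $\alpha$ if every rescaling $A$ with $\rho_\alpha(A)<1$ has the ESP for all inputs.

Every rescaling has the form $DGWD^{-1}$, where $D$ is positive diagonal and $G=\operatorname{diag}(g)$ contains the *gains* $g>0$. Inequalities between vectors are componentwise. We write $e_a$ for the coordinate vectors and $E_a=e_ae_a^T$.

**Definition 2.3.** The matrix $W$ is

- *cooperative* if $SWS$ has nonnegative entries for some diagonal $S$ with entries $\pm1$;
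- *symmetrizable* if $DWD^{-1}$ is symmetric for some positive diagonal $D$;
- *diagonally Schur stable* if $P-W^TPW$ is positive definite for some positive diagonal $P$.

The first two classes are closed under rescaling. Their members with spectral radius below unity are diagonally Schur stable (Kaszkurewicz & Bhaya, 2000). Diagonal Schur stability gives the standard ESN the ESP for all inputs (Yildiz et al., 2012, Theorem 4.1).

We study irreducible matrices, that is, strongly connected reservoirs. A *cut* is a partition of the neurons into two sets, each of size at least two, for which both off-diagonal blocks have rank at most one. After a permutation, a matrix with a cut has the first form in
$$W=\begin{pmatrix}A&pq^T\\ rs^T&B\end{pmatrix},\qquad W_1=\begin{pmatrix}A&p\\ s^T&0\end{pmatrix},\qquad W_2=\begin{pmatrix}0&q^T\\ r&B\end{pmatrix}. \tag{3}$$
We then say that $W$ is *glued* from $W_1$ and $W_2$. Almost every matrix is irreducible and has no cut.

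## 3. Bifurcations under rescaling

Define
$$\chi(g)=\det(I-GW),\qquad K(g)=W(I-GW)^{-1}=W+WGW+\cdots.$$
The entry $K_{ab}$ is the total influence of neuron $b$ on neuron $a$ along all paths. With $\partial_m=\partial/\partial g_m$ we have
$$\partial_m\chi=-\chi K_{mm},\qquad \partial_mK_{ab}=K_{am}K_{mb}. \tag{4}$$
For $a\ne b$ put
$$\Delta_{ab}=\partial_a\chi\,\partial_b\chi-\chi\,\partial_a\partial_b\chi=\chi^2K_{ab}K_{ba}. \tag{5}$$
Since $\chi$ is affine in each gain, *the polynomial $\Delta_{ab}$ does not depend on $g_a$ or $g_b$.*

### 3.1. Fixed points away from the origin

At zero input, the fixed points of (1) do not depend on $\alpha$. Call $g>0$ *quiet* if $x=\tanh(DGWD^{-1}x)$ has only the solution $x=0$, for every positive diagonal $D$.

**Lemma 3.1.** *(i) If $g$ is quiet, then $\chi(h)>0$ for $0<h<g$.*

*(ii) If $\chi(g)=0$ and $sg$ is quiet for all $0<s<1$, then $\Delta_{ab}(g)\ge0$ for all $a\ne b$.*

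**Proof.** (i) Otherwise $\chi(h)=0$ for some $0<h<g$, since $\chi(0)=1$. Take $v\ne0$ with $v=\operatorname{diag}(h)Wv$, and put $y=GWv$. Then $v_a=(h_a/g_a)y_a$. The function $\tanh(t)/t$ takes every value in $(0,1)$, so there are $d_a>0$ with $\tanh(d_ay_a)=d_av_a$. Thus $Dv$ is a nonzero fixed point.

(ii) By (i) and continuity, $\chi(h)\ge0$ for $0<h\le g$. So every $\partial_a\chi(g)\le0$, and (5) gives the claim. □

For two neurons, $\Delta_{12}=w_{12}w_{21}$. If this product is negative and $1$ is a dominant eigenvalue, the lemma produces nonzero fixed points below the linear threshold. This is the situation in the pitchfork bifurcation of Yildiz et al. (2012).

### 3.2. Higher dimensions

**Definition 3.1.** The matrix $W$ has the *triangle property* if, for all sufficiently small $g>0$,

- **(T1)** $K_{ab}K_{ba}\ge0$ for all $a,b$;
- **(T2)** for distinct $a,b,c$, if $K_{ab}K_{ac}K_{cb}<0$, then $K_{ab}K_{bc}K_{ca}=K_{ba}K_{ac}K_{cb}$.

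By (4), condition (T1) makes each $K_{aa}$ nondecreasing in all gains. Hence
$$K_{aa}\ge w_{aa}\quad\text{for small }g\ge0. \tag{6}$$

**Lemma 3.2.** *Let $W$ have a nonnegative diagonal. Suppose that for all sufficiently small $g>0$, all $\Delta_{ab}$ are nonnegative at every point $g+te_c$, $t\ge0$, where $\chi>0$. Then $W$ has the triangle property.*

**Proof.** Taking $t=0$ gives (T1). The rank-one update formulas are
$$\chi(g+te_c)=(1-tK_{cc})\chi(g),\qquad K_{ab}(g+te_c)=K_{ab}+\tau K_{ac}K_{cb},\qquad \tau=\frac{t}{1-tK_{cc}}.$$
By (6), the admissible $t$ give all $\tau\ge0$. So
$$(K_{ab}+\tau K_{ac}K_{cb})(K_{ba}+\tau K_{bc}K_{ca})\ge0\qquad(\tau\ge0).$$
If $K_{ab}K_{ac}K_{cb}<0$, the first factor changes sign at some $\tau>0$. The second factor must vanish there too. Eliminating $\tau$ gives (T2). □

**Proposition 3.3.** *Let $W$ have a positive diagonal, and let every $g>0$ with $\rho(GW)<1$ be quiet. Then $W$ has the triangle property.*

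**Proof.** Call $g>0$ *critical* if $\rho(GW)=1$. Since $\sum_a g_aw_{aa}\le N\rho(GW)$, the critical points form a bounded set. For the same reason, raising any one gain from a point with $\rho(GW)<1$ leads to a critical point. Lemma 3.1(ii) applies at every critical point where $\chi=0$. We prove the following for $m=1,2$.

$(C_m)$ There is $\varepsilon>0$ such that $\chi=0$ at every critical point with at most $m$ coordinates $\ge\varepsilon$.

If $(C_m)$ fails, critical points $g^{(n)}$ with $\chi(g^{(n)})\ne0$ converge to a point $g^*$ with at most $m$ nonzero coordinates. This is impossible if $1$ is a simple eigenvalue of $G^*W$ and the only one on the unit circle, because such an eigenvalue stays real and dominant under perturbation. This proves $(C_1)$.

Now start at a small $g$ and raise $g_a$ to a critical point. By $(C_1)$, we have $\Delta_{ab}\ge0$ there. Therefore
$$\Delta_{ab}(g)\ge0\quad\text{whenever the gains other than }g_a,g_b\text{ are small and positive}. \tag{7}$$
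In particular, $w_{ab}w_{ba}=\Delta_{ab}(0)\ge0$.

For $(C_2)$, let $g^*$ have support $\{a,b\}$. The corresponding block of $G^*W$ has positive trace and discriminant
$$(g^*_aw_{aa}-g_b^*w_{bb})^2+4g_a^*g_b^*w_{ab}w_{ba}\ge0.$$
The only case left is that of zero discriminant, where $g^*_aw_{aa}=g^*_bw_{bb}=1$ and $w_{ab}w_{ba}=0$. Two eigenvalues of $G^{(n)}W$ then tend to $1$, and the others tend to $0$. One of the two has modulus $1$ and differs from $1$, so they form a nonreal pair. Hence $\chi(sg^{(n)})>0$ for $s\in[\frac12,2]$ and large $n$.

The function $(\partial_a\chi)(sg^*)=-w_{aa}(1-s)$ changes sign at $s=1$. So $\partial_a\chi$ vanishes at points $s_ng^{(n)}$ with $s_n\to1$. At these points $\partial_a\partial_b\chi\to w_{aa}w_{bb}>0$, and (5) gives $\Delta_{ab}<0$ for large $n$. This contradicts (7) and proves $(C_2)$.

Finally, let $g$ be small and let $h=g+te_c$, $t\ge0$, satisfy $\chi(h)>0$. Then $\chi>0$ on the segment from $g$ to $h$. By $(C_1)$, the spectral radius stays below $1$ on this segment. Raise $h_a$ to a critical point. By $(C_2)$, we have $\Delta_{ab}\ge0$ there, and hence at $h$. Lemma 3.2 applies. □

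The triangle property turns out to be very restrictive.

**Theorem 3.4.** *Let $W$ be irreducible, with a nonnegative diagonal and the triangle property. If $W$ has no cut, it is cooperative or symmetrizable. In general, it is obtained from such matrices by repeated gluing.*

We defer the proof to the Appendix.

## 4. Necessary and sufficient conditions for the spectral radius rule

### 4.1. The standard ESN

**Theorem 4.1.** *Let $W$ be irreducible, without cuts, and with a positive diagonal. The following are equivalent.*

1. *For every rescaling $A$ with $\rho(A)<1$, the equation $x=\tanh(Ax)$ has only the zero solution.*
2. *$W$ obeys the spectral radius rule at rate $\alpha=1$.*
3. *Every rescaling $A$ with $\rho(A)<1$ is diagonally Schur stable.*
4. *$W$ is cooperative or symmetrizable.*

**Proof.** The implications $4\Rightarrow3\Rightarrow2$ were recalled in Section 2. A second fixed point contradicts the ESP, so $2\Rightarrow1$. Proposition 3.3 and Theorem 3.4 give $1\Rightarrow4$. □

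Condition 1 mentions neither inputs nor oscillations. So if some input defeats the rule for some rescaling of such a matrix, then a fixed point at zero input defeats it for a possibly different rescaling.

### 4.2. Leaky integrator ESNs

Sparse reservoirs often have zero self-connections. We can include them by letting the leaking rate vary.

**Theorem 4.2.** *Let $W$ be irreducible, without cuts, and with a nonnegative diagonal. Then $W$ obeys the spectral radius rule at every rate $\alpha\in(0,1]$ if and only if it is cooperative or symmetrizable.*

The additional mechanism here is parametric resonance: a periodic input can destabilize an oscillatory leading mode. Let $\sigma(A)$ denote the largest real part of an eigenvalue of $A$.

**Lemma 4.3.** *Let $g\ge0$, $A=GW$ and $\sigma=\sigma(A)\ge0$. Among the eigenvalues with real part $\sigma$, let $\lambda=\sigma+i\omega$ have the largest imaginary part. If $\lambda$ is simple and $\omega>0$, then $W$ violates the rule at all sufficiently small rates.*

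**Proof.** Let $Ar=\lambda r$, $l^TA=\lambda l^T$ and $l^Tr=1$. Since $\sum_a\lambda l_ar_a=\lambda$, some $c=\lambda l_ar_a$ is nonreal. Put $B=A-\sigma I$, $T=\pi/\omega$ and $\kappa=(\operatorname{Im}c)/\omega-1$. Consider
$$M(\varepsilon)=e^{(T+\kappa\varepsilon)B}e^{\varepsilon(B-E_aA)}=e^{TB}\big(I+\varepsilon C+O(\varepsilon^2)\big),\qquad C=(\kappa+1)B-E_aA.$$
The eigenvalue $-1$ of $e^{TB}$ is semisimple, with eigenbasis $r,\bar r$. In this basis, the compression of $C$ by the spectral projection is
$$\begin{pmatrix}-\operatorname{Re}c&-c'\\-\overline{c'}&-\operatorname{Re}c\end{pmatrix},\qquad c'=\bar\lambda l_a\bar r_a,\quad |c'|=|c|.$$
It has the eigenvalue $\mu=|c|-\operatorname{Re}c>0$. By first-order perturbation of a semisimple eigenvalue (Kato, 1995), $M(\varepsilon)$ has an eigenvalue $-(1+\mu\varepsilon+o(\varepsilon))$.

Hence, for a periodic $L(t)$ switching between $I-E_a$ and $I$, the equation $\dot z=L(t)Az$ has a Floquet exponent with real part $\sigma'>\sigma$. Multiplying $g$ by a constant and rescaling time, we arrange $\sigma<1<\sigma'$. These inequalities persist when the zero gains and the zero diagonal entries of $L(t)$ are made slightly positive.

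For small $\alpha$ we now have $\rho_\alpha(A)<1$. Also, the Euler product of the matrices $(1-\alpha)I+\alpha L(k\alpha)A$ over one period has spectral radius above $1$, because it converges to the monodromy matrix of $\dot z=(L(t)A-I)z$.

Repeat these finitely many $L(k\alpha)$ periodically, and choose periodic vectors $h_k$ at which they are the derivatives of $\tanh$. Put
$$x_k=\alpha\sum_{j\ge0}(1-\alpha)^j\tanh h_{k-1-j},\qquad W^{in}=I,\qquad u_{k+1}=h_k-Ax_k.$$
This is a periodic solution in $(-1,1)^N$ of the network with weights $A$. It has a multiplier outside the unit disc, so it is not Lyapunov stable. But Definition 2.1 and continuity make every solution of a network with the ESP Lyapunov stable. □

**Proof of Theorem 4.2.** *Sufficiency.* Let $A$ be a rescaling with $\rho_\alpha(A)<1$, and put $\beta=1-\alpha$.

If $A$ is cooperative, (2) gives $|z_{k+1}|\le(\beta I+\alpha|A|)|z_k|$ entrywise. This matrix has spectral radius $\rho_\alpha(A)<1$, as in Yildiz et al. (2012, Corollary 4.4).

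If $A$ is symmetrizable, we may assume that $M=\beta I+\alpha A$ is symmetric, so $\|M\|<1$. We use a discrete counterpart of the metric of Centorrino et al. (2023), namely $V(z)=z^T(I-\beta M)z$. A step $z\mapsto z'$ of (2) satisfies
$$(z'-\beta z)^T(Mz-z')=\alpha^2(Az)^TL(I-L)Az\ge0.$$
Direct expansion gives
$$\begin{aligned}V(z)-V(z')={}&2(z'-\beta z)^T(Mz-z')+\tfrac{1-\beta}2(z'+z)^T(I-M)(z'+z)\\&+\tfrac{1+\beta}2(z'-z)^T(I+M)(z'-z).\end{aligned}$$
The right side is at least a fixed positive multiple of $\|z\|^2$, which proves uniform decay.

*Necessity.* Assume the rule at every rate. Every $g>0$ with $\sigma(GW)<1$ is then quiet, since $\rho_\alpha(GW)<1$ for small $\alpha$.

*Step 1: if $g>0$ and $\sigma(GW)=1$, then $\chi(g)=0$.* The polynomial $\det(\lambda I-GW)$ is affine in each gain. A repeated irreducible factor is therefore independent of $g$, and so divides $\lambda^N$. After removing the power of $\lambda$, the discriminant in $\lambda$ is thus a nonzero polynomial in $g$. So the nonzero eigenvalues are simple for a dense set of gains. If $\chi(g)\ne0$, the rightmost eigenvalues are nonreal at all nearby gains. Lemma 4.3 then gives a contradiction.

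*Step 2: for each $a$, there are arbitrarily small $h>0$ with $K_{aa}(h)>0$.* This is clear if $w_{aa}>0$. Otherwise take a shortest directed cycle through $a$, with vertex set $C$, length $n\ge2$ and weight product $p$. It is the only closed walk at $a$ inside $C$ of length at most $n$. With gain $\varepsilon$ on $C$ and zero elsewhere, we get $K_{aa}=p\varepsilon^{n-1}+O(\varepsilon^n)$. By continuity, it suffices to show that $p>0$.

Use gain $t$ at $a$, gain $1$ on $C\setminus\{a\}$, and zero elsewhere. The characteristic polynomial of the block on $C$ is $\lambda q(\lambda)-tp$, where $q$ is that of the block on $C\setminus\{a\}$. Indeed, by the Schur complement formula, the coefficient of $-t$ is $q(\lambda)(p\lambda^{1-n}+O(\lambda^{-n}))$ as $\lambda\to\infty$. Being a polynomial, it equals $p$.

Suppose that $p<0$ and $t$ is large. For $n\ge3$, the rightmost roots are simple and asymptotic to $|tp|^{1/n}e^{\pm i\pi/n}$. For $C=\{a,b\}$, they are nonreal with real part $w_{bb}/2\ge0$. Both cases contradict Lemma 4.3.

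*Step 3: if $g>0$ and $\sigma(GW)<1$, then all $\Delta_{ab}(g)\ge0$.* Lemma 3.1(i), applied to a slightly larger multiple of $g$, gives $\chi>0$ on the box $0<h\le g$. By Step 1, $\sigma<1$ throughout this box.

Suppose that $K_{aa}(h)>0$ at a point of the box. Raising $h_a$ eventually makes $\chi$ vanish, so it leads to a point with $\sigma=1$. Step 1 and Lemma 3.1(ii) give $\Delta_{ab}(h)\ge0$ for all $b\ne a$. By (4), all partial derivatives of $K_{aa}$ are then nonnegative at $h$.

Consequently $K_{aa}$ stays positive on the segment from a point supplied by Step 2 to $g$. The preceding argument therefore applies at $h=g$.

*Step 4.* If $g$ is small and $\chi(g+te_c)>0$, then Step 1 keeps $\sigma<1$ on the segment between these points. Step 3 and Lemma 3.2 give the triangle property, and Theorem 3.4 finishes the proof. □

### 4.3. Reservoirs with cuts

Our derivations of the triangle property did not use the absence of cuts. So the second part of Theorem 3.4 gives the following.

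**Corollary 4.4.** *Let $W$ be irreducible. Suppose that it has a positive diagonal and obeys the rule at rate $1$, or has a nonnegative diagonal and obeys the rule at every rate. Then $W$ is obtained from cooperative and symmetrizable matrices by repeated gluing.*

Mixtures of the two classes do occur.

**Example 4.1.** In (3), let $A,p,s$ have nonnegative entries, let $B$ be symmetric positive semidefinite, and let $r=q$. We claim that $W$ obeys the rule at every rate. Since $G^{1/2}WG^{1/2}$ has the same form, it suffices to treat $W$ itself.

Choose an orthogonal $O$ such that $\Lambda=O^TBO$ is diagonal and $q'=O^Tq\ge0$. Conjugation by $I\oplus O$ makes $W$ nonnegative. Increase $A,p,s,q'$ slightly to make them positive, and let $\rho'$ be the resulting Perron root. On the second block, the left and right Perron vectors $l,v$ are both multiples of $(\rho'I-\Lambda)^{-1}q'$.

Conjugation by $D=\operatorname{diag}(\sqrt{l_a/v_a})$ gives the enlarged matrix the norm $\rho'$. This $D$ is scalar on the second block, so it commutes with $I\oplus O$. Hence $\inf_D\|DWD^{-1}\|=\rho(W)$. Since $\rho_\alpha(W)=1-\alpha+\alpha\rho(W)$, the claim follows from (2).

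If $A$ is not symmetrizable and $B$ is not cooperative, then $W$ is neither.

## 5. A new class of reservoirs with self-inhibition

By Theorem 4.1, a symmetric reservoir that has a positive diagonal and is not cooperative loses the rule under almost every small perturbation. With self-inhibition, the rule can survive all small perturbations.

**Theorem 5.1.** *Let $H$ be symmetric. Suppose that for every nonzero $g\ge0$ we have $\rho=\rho(HG)>0$ and:*

*(i) each eigenvalue of $HG$ of modulus $\rho$ is simple, and its eigenvector has no zero entry;*

*(ii) if both $\pm\rho$ are eigenvalues, with eigenvectors $y^\pm$, then the $N$ numbers $|y^-_a/y^+_a|$ are distinct.*

*Then every real matrix $W$ sufficiently close to $H$ obeys the spectral radius rule at rate $1$.*

**Proof.** Normalize $\sum_a g_a=1$, and put $A=G^{1/2}WG^{1/2}/\rho(GW)$. We construct a continuous function $V$, positive off the origin and homogeneous of degree two, such that
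$$V(AL\xi)\le V(\xi)\qquad(L\in\mathcal L,\ \xi\in\mathbb R^N). \tag{8}$$
This bounds all products of the matrices $AL$. A rescaling with spectral radius $s<1$ is diagonally similar to some $sA$, so its solutions of (2) are then uniformly $O(s^k)$.

By compactness, it suffices to fix $g^*$ in the closed simplex and prove (8) for $g>0$ and $(W,g)$ near $(H,g^*)$. Limits below refer to $(W,g)\to(H,g^*)$. The limit $A^*$ is symmetric with norm $1$. We first treat the case where both $\pm1$ are eigenvalues of $A^*$.

*Coordinates.* The matrix $A$ has simple real eigenvalues $\lambda_\pm\to\pm1$, with $|\lambda_\pm|\le1$. Choose right and left eigenvectors $r^\pm,l^\pm$, with $(l^\pm)^Tr^\pm=1$, that converge to the same unit eigenvectors of $A^*$. Write
$$\xi=c_+r^++c_-r^-+\Pi\xi,\qquad c_\pm=(l^\pm)^T\xi.$$
The projection $\Pi$ commutes with $A$ and converges to an orthogonal projection. Near the limit, $\|\Pi\|\le2$ and $\|A\Pi\|^2\le1-\kappa$ for a fixed $\kappa>0$.

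We have $G^{-1/2}r^\pm=WG^{1/2}r^\pm/(\lambda_\pm\rho(GW))$, and likewise for $l^\pm$ with $W^T$. So $G^{-1/2}r^\pm$ and $G^{-1/2}l^\pm$ converge to the same eigenvectors $y^\pm$ of $HG^*$, even if $g^*$ has zero entries. Thus the plane vectors
$$\mathbf r_a=g_a^{-1/2}(r_a^+,r_a^-),\qquad \mathbf l_a=g_a^{-1/2}(l_a^+,l_a^-)$$
both tend to $(y_a^+,y_a^-)$.

*Deforming the circle.* Let $\theta$ be the polar angle of $c=(c_+,c_-)$. We seek $\nu(c)=\|c\|^2(1+\psi(\theta))$, even in each coordinate, such that for every $a$,
$$\mathbf l_a\cdot\nabla\nu(c)=0\quad\text{whenever}\quad\mathbf r_a\cdot c=0. \tag{9}$$
Let $c$ be a unit vector on the line $\mathbf r_a\cdot c=0$, and let $c^\perp$ be its rotation by $\pi/2$. Then (9) holds if, at the angle of $c$,
$$\psi=0,\qquad \psi'=-2\,\frac{\mathbf l_a\cdot c}{\mathbf l_a\cdot c^\perp}=o(1).$$
By (i) and (ii), these $N$ lines and their mirror images stay apart from each other and from the axes. Bump functions with disjoint supports therefore give such a $\psi$, vanishing near the axes, with $\|\psi\|_{C^2}=o(1)$. In particular, $\nu$ is positive off the origin and increases with $|c_+|$ and $|c_-|$.

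On the unit circle, the function $\frac12\mathbf l_a\cdot\nabla\nu(c)-\mathbf r_a\cdot c$ is $o(1)$ in $C^1$. It vanishes at both zeros of $\mathbf r_a\cdot c$. Hence, uniformly in $c$,
$$\tfrac12\mathbf l_a\cdot\nabla\nu(c)=(1+o(1))\,\mathbf r_a\cdot c. \tag{10}$$

*The Lyapunov function.* Put $V(\xi)=\nu(c)+\|\Pi\xi\|^2$. Since $|\lambda_\pm|\le1$,
$$V(A\xi)\le V(\xi)-\kappa\|\Pi\xi\|^2. \tag{11}$$
We have $\sqrt{g_a}\,\mathbf r_a\cdot c=\xi_a-(\Pi\xi)_a$ and $\Pi^T-\Pi=o(1)$. So for any $\varepsilon>0$, close enough to the limit, (10) gives
$$\tfrac12\nabla V(\xi)=(I+\Theta(\xi))\xi+e(\xi), \tag{12}$$
where $\Theta$ is diagonal, $\|\Theta\|\le\varepsilon$ and $\|e(\xi)\|\le\varepsilon\|\Pi\xi\|$.

Let $v=(I-L)\xi$. Then $v_a(L\xi+tv)_a\ge tv_a^2$ for every $a$. Integrating (12) from $L\xi$ to $\xi$ yields
$$\begin{aligned}V(\xi)-V(L\xi)&\ge(1-\varepsilon)\|v\|^2-2\varepsilon\|v\|\big(\|\Pi L\xi\|+2\|v\|\big)\\&\ge(1-6\varepsilon)\|v\|^2-\varepsilon\|\Pi L\xi\|^2.\end{aligned}$$
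For $\varepsilon\le\min(\kappa,\frac16)$, this inequality and (11) at $L\xi$ give (8).

If only one of $\pm1$ is an eigenvalue of $A^*$, use a single coordinate $c$ and $\nu(c)=c^2$. Then (10) follows from (i), and the rest is unchanged. □

**Corollary 5.2.** *Let $N\ge3$, let $\gamma_1,\dots,\gamma_{N-1}$ be distinct numbers in $[2,3]$, and let $\gamma_N=0$. Put $H=(\gamma_a\gamma_b-1)_{a,b}$. Then all matrices in an open neighbourhood of $H$ obey the spectral radius rule at rate $1$.*

**Proof.** For nonzero $g\ge0$, put $m_0=\sum g_a$, $m_1=\sum g_a\gamma_a$ and $m_2=\sum g_a\gamma_a^2$. Since $m_0+m_2>2m_1$, there is a unique $t\in[0,1)$ with $m_1(1+t^2)=t(m_0+m_2)$. Substitution shows that $HG$ has the eigenpairs
$$y^+=\gamma-t\mathbf 1,\quad\lambda_+=m_2-tm_1,\qquad y^-=\mathbf 1-t\gamma,\quad\lambda_-=tm_1-m_0.$$
These vectors span the range of $H$, so the remaining eigenvalues vanish. Also $\lambda_+>\lambda_-$ and $\lambda_++\lambda_-=m_2-m_0$. Hence $\rho>0$, and nonzero eigenvalues are simple.

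If $|\lambda_+|=\rho$, then $m_2\ge m_0$. So $0<t<1$, and $y^+$ has no zero entry. If $|\lambda_-|=\rho$, then $m_0\ge m_2$. So either $t=0$ or $t+1/t\ge2m_2/m_1\ge4$. In both cases $t<\frac13$ and $y^->0$. This proves (i).

For (ii), the ratio $(1-t\gamma_a)/(\gamma_a-t)$ is positive, below $1$ and strictly decreasing for $\gamma_a\in[2,3]$. At $a=N$ its modulus is $1/t>1$. □

For $N=3$ we may take
$$H=\begin{pmatrix}3&5&-1\\5&8&-1\\-1&-1&-1\end{pmatrix}.$$

We shrink the neighbourhood in Corollary 5.2 so that all entries keep their signs. The diagonal then has both signs, so neither $W$ nor $-W$ is cooperative. Almost all of these matrices have no cut and are not symmetrizable.

Quadratic criteria cannot reach this class. Call a positive definite $P$ a *common quadratic Lyapunov function* for $A$ if $P-(LA)^TP(LA)$ is positive semidefinite for every $L\in\mathcal L$. Diagonal Schur stability provides one.

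**Proposition 5.3.** *If $W$ in this neighbourhood is not symmetrizable, then some rescaling with spectral radius below unity has no common quadratic Lyapunov function.*

**Proof.** Suppose that all such rescalings have one. After a positive diagonal similarity, $w_{jN}=w_{Nj}$ for all $j$. We show that $W$ is symmetric.

Let $g>0$ be such that $A=GW$ has spectral radius $1$ and simple eigenvalues $\pm1$. Let $y^\pm$ and $\eta^\pm$ be the corresponding eigenvectors of $WG$ and $W^TG$. Then $r^\pm=Gy^\pm$ are eigenvectors of $A$.

Normalize the Lyapunov matrices of $sA$ to trace one, and take a limit point as $s\uparrow1$. We obtain a nonzero positive semidefinite $P$ for which all $Q_L=P-A^TLPLA$ are positive semidefinite.

The kernel of $P$ is invariant under every $E_aA$. If it contained $r^+$, it would contain a coordinate vector, and then all of them, since $A$ has no zero entry. So $Pr^+\ne0$. Next, $(r^\pm)^TQ_Ir^\pm=0$ implies $Q_Ir^\pm=0$. Hence $Pr^\pm=p_\pm\eta^\pm$, with $p_+\ne0$.

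Fix $j$, and put $\xi=y_j^-r^+-y_j^+r^-$, $\zeta=A\xi$ and $L=I-E_j$. Then $LA\zeta=A\zeta=\xi$, so $\zeta^TQ_L\zeta=\zeta^TQ_I\zeta=0$. Therefore $0=(Q_L-Q_I)\zeta=A^TE_jP\xi$. This means $(P\xi)_j=0$, that is,
$$p_+y_j^-\eta_j^+=p_-y_j^+\eta_j^-\qquad\text{for all }j. \tag{13}$$

Now fix $i<N$. The block of $W$ on $\{i,N\}$ has negative determinant and diagonal entries of opposite signs. So there is $g^*\ge0$ supported on $\{i,N\}$ for which $G^*W$ has eigenvalues $\pm1$. The sum of these two eigenvalues changes sign as $g_N$ crosses $g_N^*$. By the intermediate value theorem and a scalar normalization, $g^*$ is a limit of positive gains of the above kind. So (13) holds at $g^*$ with some $(p_+,p_-)\ne0$.

The block is symmetric, so we may take $y^\pm=\eta^\pm$ on $\{i,N\}$. These entries are nonzero, so (13) gives $p_+=p_-$. Thus $(y_j^+,y_j^-)$ and $(\eta_j^+,\eta_j^-)$ are proportional for every $j$. They are the images of $(w_{ji},w_{jN})$ and $(w_{ij},w_{Nj})$ under the same invertible map, whose two components are
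$$(u,v)\mapsto\pm\big(ug_i^*y_i^\pm+vg_N^*y_N^\pm\big).$$
Since $w_{jN}=w_{Nj}\ne0$, we get $w_{ji}=w_{ij}$. □

## 6. Discussion

We asked which reservoirs can be tuned by their spectral radius alone, whatever gains the individual neurons receive. The rescaling that defeats the rule may be far from uniform. So our results do not say that the rule fails for a typical random matrix multiplied by a single scalar.

The classification is incomplete in two respects. For matrices with cuts, we have a necessary structure and a family of examples, but we have not determined which gluings obey the rule. For matrices with self-inhibition, we have a new class but no full list. In both settings a complete answer would have to go beyond the two classical families.

For irreducible reservoirs without cuts, our findings are as follows.

- With positive self-connections, the standard ESN obeys the rule exactly in the cooperative and symmetrizable cases. In all other cases, a fixed point at zero input defeats it.
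- With nonnegative self-connections, the same two classes are the only ones that obey the rule at every leaking rate.
- With one self-inhibitory neuron and $N\ge3$, a further open set of standard reservoirs obeys the rule. For almost all of them, no common quadratic Lyapunov function can show this up to the threshold for all gains.

## Appendix. Proof of Theorem 3.4

No entry of $K$ is the zero rational function. Indeed, a shortest walk of positive length between two given vertices is determined by its interior vertices. It therefore contributes an uncancelled monomial to $W+WGW+\cdots$. Call a small $g>0$ *regular* if no entry of $K(g)$ vanishes. At regular points, (T1) and (6) give $K_{ab}K_{ba}>0$ and $K_{aa}>0$.

### A.1. Matrices without cuts

Suppose first that $K_{ab}K_{ac}K_{cb}>0$ for all distinct $a,b,c$ at all regular points. With $s_a=\operatorname{sign}K_{a1}$, we have $s_as_bK_{ab}>0$ for all $a,b$. Letting $g\to0$ along a sequence with constant signs shows that $W$ is cooperative.

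Otherwise there are a regular point $g^0$ and distinct $i,j,o$ with $K_{ij}K_{io}K_{oj}<0$ at $g^0$. From now on, equalities are identities of rational functions. Using $o$ as a base index, put
$$R_{ab}=\frac{K_{ab}}{K_{ao}K_{ob}},\qquad \kappa_m=K_{om}K_{mo}.$$
Equation (4) gives, for all $a,b,m$,
$$\partial_mR_{ab}=\kappa_m\big[(R_{am}-R_{ab})(R_{mb}-R_{ab})-R_{ab}^2\big]. \tag{A.1}$$
Consequently,
$$R_{ab}=R_{cd}=\theta\ \Longrightarrow\ (R_{am}-\theta)(R_{mb}-\theta)=(R_{cm}-\theta)(R_{md}-\theta). \tag{A.2}$$

Call a nonempty set $C$ a *module* if, for each $m\notin C$, neither $R_{am}$ nor $R_{ma}$ depends on $a\in C$. Both off-diagonal blocks of $K$ then have rank at most one, and so do those of $W=K(0)$. Since $W$ has no cut, *a module that omits at least two indices is a singleton.* This fact, (A.1) and (A.2) hold for any base index.

*Step 1: pairs with the same value of $R$.* Let $\theta=R_{ij}$ and $F_{ab}=R_{ab}-\theta$. Call $(a,b)$ a *zero pair* if $F_{ab}=0$. Near $g^0$ we have $\theta<0$, while $R_{aa}>0$ and $R_{ao}=R_{oa}=1/K_{oo}>0$. So for a zero pair, the indices $a,b,o$ are distinct. Applying (T2) near $g^0$ shows that $(b,a)$ is a zero pair as well.

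By (A.2), the product $c_m=F_{am}F_{mb}$ is the same for all zero pairs $(a,b)$. Also $c_o\ne0$. Define
$$J=\{b:F_{ib}=0\},\qquad \mathcal I=\{a\notin J:c_a=0\}.$$
Then $j\in J$ and $i\in\mathcal I$, and $o$ lies in neither set.

For $a\in\mathcal I$ and $b\in J$ we have $F_{ia}F_{ab}=c_a=0$ and $F_{ia}\ne0$. So $F_{ab}=F_{ba}=0$. For $m\notin\mathcal I\cup J$ it follows that
$$F_{am}F_{mb}=F_{bm}F_{ma}=c_m\ne0\qquad(a\in\mathcal I,\ b\in J).$$
Thus $\mathcal I$ and $J$ are modules, each omitting at least two indices. Hence $\mathcal I=\{i\}$, $J=\{j\}$, and $c_m\ne0$ for every $m\notin\{i,j\}$.

*Step 2: triangles containing $i$ and $j$.* For a zero pair $(a,b)$, equation (A.1) gives
$$\partial_m\theta=\kappa_m(c_m-\theta^2),\qquad\partial_mR_{am}=-\kappa_mR_{am}^2,\qquad\partial_mR_{mb}=-\kappa_mR_{mb}^2.$$
Hence $\partial_mF_{am}=-\kappa_m(R_{am}+R_{mb})F_{am}$, and the same equation holds for $F_{mb}$. So
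$$\partial_mc_m=-2\kappa_m(R_{am}+R_{mb})c_m.$$
Apply this to the pairs $(i,j)$ and $(j,i)$, with $m\notin\{i,j\}$. Since $c_m\ne0$, we get $R_{im}+R_{mj}=R_{jm}+R_{mi}$. Together with $F_{im}F_{mj}=F_{jm}F_{mi}$, this gives $R_{im}R_{mj}=R_{jm}R_{mi}$. As $R_{ij}=R_{ji}$, we conclude that
$$K_{im}K_{mj}K_{ji}=K_{jm}K_{mi}K_{ij}. \tag{A.3}$$

*Step 3: symmetry.* Let $R'$ be defined with base index $i$. For $a\notin\{i,j\}$, equation (A.3) says that $R'_{ja}=R'_{aj}$. Denote this function by $t_a$. For $a,b,m\notin\{i,j\}$, equation (A.2) gives
$$(t_m-t_a)(R'_{ma}-R'_{am})=0, \tag{A.4}$$
$$(t_m-t_a)(R'_{ma}-R'_{mb})=0\qquad\text{if }t_a=t_b.$$
Also $R'_{ia}=R'_{ai}=1/K_{ii}$. So each class of indices with equal $t_a$ is a module omitting $i$ and $j$. The $t_a$ are therefore distinct, and (A.4) shows that $R'$ is symmetric.

At $g^0$ this reads $K_{ab}d_b=K_{ba}d_a$, where $d_a=K_{ai}/K_{ia}>0$. Thus $D^{-1/2}K(g^0)D^{1/2}$ is symmetric. Since $W=K(I+GK)^{-1}$, so is $D^{-1/2}WD^{1/2}$.

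### A.2. Matrices with cuts

Write $W$ as in (3), with index sets $S$ and $T$. The matrices $W_1,W_2$ are smaller than $W$, irreducible, and have nonnegative diagonals. By induction, it suffices to show that both have the triangle property for a suitable choice of factors.

Put
$$t=q^T(I-G_TB)^{-1}G_Tr,\qquad\phi^T=q^T(I-G_TB)^{-1},\qquad\psi=(I-BG_T)^{-1}r.$$
Then $\partial_mt=\phi_m\psi_m$ for $m\in T$. Let $K^1$ be the matrix $K$ of $W_1$ at the gains $(g_S,t)$, and denote the extra index by $*$. Grouping walks by their excursions into $T$ gives, for $a,b\in S$ and $m\in T$,
$$K_{ab}=K^1_{ab},\qquad K_{am}=K^1_{a*}\phi_m,\qquad K_{ma}=\psi_mK^1_{*a}. \tag{A.5}$$

No entry of $K$ vanishes identically, so $t$ is nonconstant. Choose a positive ray of gains $g_T$ along which it is nonconstant. Replacing $(p,q)$ by $(-p,-q)$ if necessary, we may assume that $t$ has positive derivative on an initial open segment of the ray. On this segment, $t$ takes all small positive values, and at each point some $\phi_m\psi_m$ is positive. By (A.5), conditions (T1) and (T2) for $K$ on $S\cup\{m\}$ give the same conditions for $K^1$. So $W_1$ has the triangle property.

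For $W_2$, the role of $t$ is played by
$$s^T(I-G_SA)^{-1}G_Sp=K^1_{**}(g_S,0).$$
This function is nonnegative for small gains, by (6) applied to $W_1$. The same argument therefore applies to $W_2$ with no further change of sign. □
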